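# Lawson's Algorithm, Strict Best Approximation, and the Rate 1/k on Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lawson's algorithm for Chebyshev approximation of vector-valued functions on a finite set, from an arbitrary subspace and with arbitrary positive initial weights. The classical iteration is changed only when an error is exactly zero, so as to keep the weights positive. We prove that the iterates converge to the strict best approximation and that their distance from it is $O(1/k)$, whatever the order of Hausdorff strong unicity. The convergence is either geometric or of exact order $1/k$, and a multiplier condition independent of the initial weights decides which. Abadie's constraint qualification implies geometric convergence to the set of best approximations.

## 1. INTRODUCTION

Let $I$ be a finite set and let $|\cdot|$ be the Euclidean norm of $\mathbb R^m$. We give the space $C(I,\mathbb R^m)$ of functions from $I$ to $\mathbb R^m$ the norm $\|f\|=\max_{i\in I}|f(i)|$. Complex approximation is included as the case $m=2$. For a real subspace $G$, let $P_G(f)$ be the set of best approximations of $f$ from $G$.

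This set may be infinite, but it has a distinguished element. For each $g\in G$, arrange the numbers $|f(i)-g(i)|$ in nonincreasing order. The function $g^*$ whose list is lexicographically smallest is the *strict best approximation*, introduced for real functions by Rice [11].

Lawson's algorithm [8] dates from 1961. Starting from positive weights $w_0$, it computes

$$g_k=\operatorname*{argmin}_{g\in G}\sum_{i\in I}w_k(i)\,|f(i)-g(i)|^2,\qquad w_{k+1}(i)=w_k(i)\,|f(i)-g_k(i)|. \tag{1}$$

The customary normalization of the weights does not affect $g_k$, and we omit it.

An error that is exactly zero removes a point forever, and this is known to cause failure. For example, if $f=(0,2,-1)$, $G=\operatorname{span}\{(10,1,1)\}$, and $w_0=(1,1,2)$, then $\|f-g_k\|=5>\|f\|$ for all $k\geqslant1$. We therefore adopt the following rule throughout:

$$\text{if } f(i)=g_k(i),\ \text{ then }\ w_{k+1}(i)=w_k(i)/(k+1). \tag{2}$$

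Any positive null sequence could replace $1/(k+1)$. If no error ever vanishes, the algorithm is exactly Lawson's.

The classical theory of (1) rests on a Haar condition. It gives convergence to the best approximation on a subset of $I$, together with a restarting procedure [8, 12]. Cline [2] proved geometric convergence in the real Haar case, and Ellacott and Williams [4] treated complex approximation. The algorithm has regained prominence through its use in rational approximation [9]. It has been interpreted as a method for the dual problem [18], and the monotonicity of the dual objective is analyzed in [19]. Bounds on objective values are known for damped or otherwise modified real iterations [5, 15].

As regards the identity of the limit, the closest results that we know concern other processes with real data. Descloux [3] proved that best $\ell_p$ approximations tend to $g^*$ as $p\to\infty$. Ito, Johansson, Nakagaki, and Tero [7] showed that the potentials of a continuous-time network analogue of (1) converge, on a certain subgraph, to an $\infty$-harmonic function.

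Rates of convergence are usually derived from Hausdorff strong unicity of some order $\alpha$, that is, from an inequality

$$\|f-g\|^\alpha\geqslant\operatorname{dist}(f,G)^\alpha+\gamma\operatorname{dist}(g,P_G(f))^\alpha\qquad\text{for } g\in G,$$

with $\gamma>0$. Bartelt and Li [1] identified this inequality with an error bound for convex quadratic inequalities. They showed that $\alpha=1$ is equivalent to Abadie's constraint qualification, and they deduced from [17] that some finite $\alpha$ always works. However, $\alpha$ may have to be as large as $2^{\dim G}$ (Example 21). A rate for the iterates obtained in this way loses that factor in its exponent.

The purpose of this paper is to show that Lawson's algorithm suffers no such loss. For every $G$, $f$, and $w_0>0$, the iterates (1)–(2) satisfy

$$\|g_k-g^*\|=O(1/k)$$

(Theorem 15). No Haar condition, uniqueness, or constraint qualification is assumed. Moreover, $\|g_k-g^*\|$ either decays geometrically or lies eventually between two positive multiples of $1/k$. The first case occurs exactly when every level of the error $|f-g^*|$ carries strictly positive multipliers (Theorem 18).

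As consequences, we obtain a simple iteration for the tight Lipschitz extensions of Sheffield and Smart [13] on finite graphs (Corollary 16), geometric convergence to $P_G(f)$ under Abadie's constraint qualification (Corollary 19), and an extension of Cline's bound to every subspace of real functions (Corollary 20). The constants in these results depend on $f$, $G$, and $w_0$. We make no claim about computational complexity.

The main difficulty is that the weights separate into many scales. The weighted error sees only the largest weights, whereas $g_k$ may depend on all of them. Sections 2 and 3 therefore develop local estimates that are uniform in the weights, and Section 4 uses them to prove global convergence.

## 2. ESTIMATES THAT ARE UNIFORM IN THE WEIGHTS

For functions $x$ and $y$, the expressions $|x|$ and $x\cdot y$ are understood pointwise. For positive weights $w$, put

$$\langle x,y\rangle_w=\sum_i w(i)\,x(i)\cdot y(i),\qquad |x|_w=\langle x,x\rangle_w^{1/2}.$$

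We write $\perp_w$ for the corresponding orthogonality, and $\Pi_w$ for the orthogonal projection onto the subspace under discussion. The letters $C$ and $c$ denote positive constants. In Sections 2 and 3, these constants and those implied by $O(\cdot)$ never depend on the weights.

For $K\subset I$, put $\|x\|_K=\max_{i\in K}|x(i)|$, with $\|x\|_\emptyset=0$. For a subspace $H$, let $H|_K$ be the space of restrictions to $K$, and let $H[K]=\{h\in H: h|_K=0\}$. Since the restriction map $H\to H|_K$ has a linear right inverse,

$$\operatorname{dist}(x,H[K])\leqslant C\big(\operatorname{dist}(x,H)+\|x\|_K\big). \tag{3}$$

**LEMMA 1** (Stewart [14], Todd [16]). *Let $L$ be a subspace of $\mathbb R^d$. The orthogonal projections $\Pi$ onto $L$ with respect to the inner products $\sum_j w_jx_jy_j$, where all $w_j>0$, are uniformly bounded in any fixed norm. In particular, $\|x-\Pi x\|\leqslant C\operatorname{dist}(x,L)$.*

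**LEMMA 2.** *Let $x\perp_wH$, let $\emptyset\ne K\subset I$, and put $\tau=\sum_{i\notin K}w(i)/\min_{i\in K}w(i)$. Then there is $\tilde x\in x|_K+H|_K$ such that*

$$\tilde x\perp_wH|_K\qquad\text{and}\qquad\|\tilde x-x\|_K\leqslant C\tau\|x\|.$$

*Proof.* Let $R:H|_K\to H$ be a linear right inverse of the restriction map. For $h\in H|_K$,

$$\langle x|_K,h\rangle_w=-\sum_{i\notin K}w(i)\,x(i)\cdot(Rh)(i).$$

The right side is a linear functional of $h$ with norm at most $C\|x\|\sum_{i\notin K}w(i)$. It can therefore be written as $\langle z,h\rangle_w$ with $\|z\|_K\leqslant C\tau\|x\|$. Projecting onto $H|_K$ gives $\Pi_w(x|_K)=\Pi_wz$. Take $\tilde x=x|_K-\Pi_wz$ and apply Lemma 1. ∎

**LEMMA 3.** *Let $\lambda_1,\dots,\lambda_n\in[0,1)$, let $c_1,\dots,c_n$ be real, and put $\varphi(s)=\sum_l c_l/(1-\lambda_l+s\lambda_l)$. Then*

$$\sum_{j=0}^\infty\Big|\sum_{l=1}^n c_l\lambda_l^j\Big|\leqslant C_n\sup_{s>0}|\varphi(s)|,$$

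*where $0^0=1$ and $C_n$ depends only on $n$.*

*Proof.* Assume that $\sup|\varphi|\leqslant1$ and $\lambda_1\geqslant\dots\geqslant\lambda_n$. Write $\varphi=A/B$, where

$$B(s)=\prod_l(1-\lambda_l+s\lambda_l)=\sum_{j=0}^dB_js^j,\qquad B_j>0.$$

Since $|A|\leqslant B$ on $(0,\infty)$, we have $A(s)=\sum_{j\leqslant d}A_js^j$.

Given $j\leqslant d$, choose $t>0$ such that $t\lambda_l\geqslant1-\lambda_l$ for $l\leqslant j$ and $t\lambda_l\leqslant1-\lambda_l$ for $l>j$. Then $B(t)\leqslant2^nB_jt^j$. Also $|A|\leqslant B(t)$ on $[0,t]$, so the equivalence of norms on polynomials of degree at most $n$ gives $|A_j|t^j\leqslant C_nB(t)$. Hence $|A_j|\leqslant2^nC_nB_j$.

Put $b_l(z)=(1-\lambda_l)/(1-\lambda_lz)$. Expanding the product that defines $B$, we find

$$\varphi(1-z)=\sum_{j=0}^d\frac{A_j}{B_j}\sum_{\substack{E\subset\{1,\dots,n\}\\ \operatorname{card}E=j}}\ \prod_{l\in E}(1-b_l(z))\prod_{l\notin E}b_l(z).$$

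The sum of the moduli of the Taylor coefficients is a submultiplicative norm. It equals $1$ for $b_l$ and is at most $2$ for $1-b_l$, so it is bounded in terms of $n$ for $\varphi(1-z)$. The $j$th coefficient of $\varphi(1-z)$ is $\sum_lc_l\lambda_l^j$. ∎

Now let $p$ be a function with $|p(i)|=1$ for all $i$. Define the normal and tangential parts of $x$ by

$$Nx=(p\cdot x)\,p,\qquad Tx=x-Nx.$$

The operator $\Pi_wT$ will turn out to be the linearization of one step of (1).

**LEMMA 4.** *Let $\Pi=\Pi_w$ be the projection onto $H$, and let $S=\Pi T|_H$. There is a constant $C$, depending only on $H$ and $p$, such that*

$$\sum_{j=0}^\infty\|S^j\Pi N\|\leqslant C\qquad\text{and}\qquad\sup_{j\geqslant0}\|S^j\|\leqslant C.$$

*Proof.* The operator $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, and its eigenvalues $\lambda$ lie in $[0,1]$. Let $E_\lambda$ be its spectral projections. Note that $1-S=\Pi N$ on $H$.

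For $s>0$, let $\Pi^{(s)}$ be the projection onto $H$ for the inner product $\langle Nx,Ny\rangle_w+s\langle Tx,Ty\rangle_w$. At each point $i$, choose an orthonormal basis of $\mathbb R^m$ containing $p(i)$. In these coordinates all these inner products are diagonal, so Lemma 1 bounds $\Pi^{(s)}$ uniformly in $s$ and $w$.

The function $h=\Pi^{(s)}Nx$ satisfies $(1-S+sS)h=\Pi Nx$. Therefore

$$\Pi^{(s)}N=\sum_\lambda\frac{E_\lambda\Pi N}{1-\lambda+s\lambda},\qquad\text{while}\qquad S^j\Pi N=\sum_\lambda\lambda^jE_\lambda\Pi N.$$

Boundedness as $s\to0$ shows that the term with $\lambda=1$ vanishes. Lemma 3, applied to each matrix entry, gives the first estimate. The second follows from the identity $S^k=1-\sum_{j<k}S^j\Pi N$ on $H$. ∎

## 3. HOFFMAN'S ERROR BOUND AND LOCAL CONVERGENCE

In this section we fix a finite set $K$, a subspace $H$ of $C(K,\mathbb R^m)$, and a function $p$ with $|p|=1$ on $K$. We study the iteration when its error function is close to $p$.

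**DEFINITION 5.** A *local orbit* for $(H,p)$ with *defects* $\varepsilon_k\geqslant0$ is a sequence of positive weights $w_k$ and functions $u_k$, indexed by an interval of integers, such that

$$p+u_k\perp_{w_k}H,\qquad\operatorname{dist}(u_k,H)\leqslant\varepsilon_k,\qquad\big\|\rho_k-|p+u_k|\big\|\leqslant\varepsilon_k,$$

where $\rho_k=w_{k+1}/w_k$. We write $\alpha_k=\|u_k\|+\varepsilon_k$.

Let $A$ be a proper subset of $K$. By (3), the restriction of a local orbit to $K\setminus A$ is a local orbit for the subspace $H[A]|_{K\setminus A}$, with defects

$$C(\varepsilon_k+\|u_k\|_A). \tag{4}$$

Both $p+u_{k+1}$ and $(p+u_k)/\rho_k$ are $w_{k+1}$-orthogonal to $H$. Put $\xi_k=\rho_k-|p+u_k|$. If $\alpha_k\leqslant\frac12$, then $\rho_k=1+p\cdot u_k+\xi_k+O(\alpha_k^2)$. Subtracting the two functions gives

$$u_{k+1}-Tu_k+\xi_kp+O(\alpha_k^2)\ \perp_{w_{k+1}}H. \tag{5}$$

**LEMMA 6.** *There are $\kappa>0$ and $C_0\geqslant1$ with the following property. If a local orbit on $[a,b]$ has defects $\varepsilon_k=\varepsilon$ and $\sum_{a\leqslant k<b}\alpha_k\leqslant\kappa$, then*

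$$\max_{a\leqslant k\leqslant b}\|u_k\|\leqslant C_0(\|u_a\|+\varepsilon).$$

*Proof.* Let $M$ be the maximum on the left. We freeze the weights at time $a$, and put $\Pi=\Pi_{w_a}$ and $x_k=(w_k/w_a)u_k$. We have $w_k/w_a=1+O(\kappa)$ and $\rho_k=1+O(\alpha_k)$. Multiplying (5) by $w_{k+1}/w_a$ therefore gives

$$\Pi(x_{k+1}-Tx_k+Nz_k)=q_k,\qquad\|z_k\|\leqslant C\varepsilon,\quad\|q_k\|\leqslant C\alpha_k^2.$$

Let $h_k=\Pi x_k$ and $y_k=x_k-h_k$. By Lemma 1,

$$\|y_k\|\leqslant C\operatorname{dist}(x_k,H)\leqslant C(\varepsilon+\kappa M).$$

Since $\Pi y_k=0$, we have $\Pi Ty_k=-\Pi Ny_k$, and so

$$h_{k+1}=Sh_k-\Pi N(y_k+z_k)+q_k.$$

We iterate this relation and apply Lemma 4. As $\sum\alpha_k^2\leqslant\kappa(M+\varepsilon)$, we obtain $M\leqslant C(\|u_a\|+\varepsilon+\kappa M)$. For small $\kappa$ the last term can be absorbed on the left. ∎

Lemma 6 excludes sudden growth. To obtain decay, we measure how far the weights are from the cone of multipliers

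$$\Theta=\Big\{\theta\in\mathbb R^K:\ \theta\geqslant0,\ \sum_i\theta(i)\,p(i)\cdot h(i)=0\ \text{ for } h\in H\Big\}.$$

This cone is polyhedral, although the approximation problem is not. Hoffman's error bound for linear systems [6] thus gives

$$\operatorname{dist}(w,\Theta)\leqslant C\max\{|\langle p,h\rangle_w|:h\in H,\ \|h\|\leqslant1\}\qquad\text{for } w>0. \tag{6}$$

With sums taken over $K$ and $0\log0=0$, define

$$\Delta(w,\theta)=\sum\Big(w-\theta+\theta\log\frac\theta w\Big)\geqslant0,\qquad D(w)=\min_{\theta\in\Theta}\Delta(w,\theta).$$

The minimum is attained at a unique point $\theta_w$. Logarithmic potentials of a similar kind, with a fixed $\theta$, are used in [15].

**LEMMA 7.** *For a local orbit with $\alpha_k\leqslant\frac12$, put $W_k=\sum w_k$ and $\beta_k=\varepsilon_k+\alpha_k^2$. Then*

(i) $D(w_k)\leqslant\sum|w_k-\theta_{w_k}|\leqslant CW_k^{1/2}|u_k|_{w_k}$;

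(ii) $|W_{k+1}-W_k|\leqslant C\beta_kW_k$, *and* $|\sum\theta\log\rho_k|\leqslant C\beta_k\sum\theta$ *for* $\theta\in\Theta$;

(iii) $D(w_{k+1})\leqslant D(w_k)-\frac12|u_k|_{w_k}^2+C\alpha_k\beta_kW_k$.

*Proof.* We drop the index $k$. Let $L$ be the span of $\Theta$, and let $J$ be the union of the supports of its elements. Since $t\log t$ has derivative $-\infty$ at $0$, the minimizer $\theta_w$ is positive on $J$. Hence

$$\sum_{i\in J}x(i)\log\frac{\theta_w(i)}{w(i)}=0\qquad\text{for } x\in L.$$

Taking $x=\theta_w$ gives $D(w)=\sum(w-\theta_w)$. Moreover, each logarithm above is a positive multiple of $\theta_w(i)-w(i)$. So $\theta_w$ is the projection of $w$ onto $L$ for some positive diagonal inner product. Lemma 1 now yields

$$\sum|w-\theta_w|\leqslant C\operatorname{dist}(w,L)\leqslant C\operatorname{dist}(w,\Theta).$$

Since $\langle p,h\rangle_w=-\langle u,h\rangle_w$ for $h\in H$, statement (i) follows from (6).

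Next choose $h\in H$ with $\|u-h\|\leqslant\varepsilon$. Then

$$\rho-1=p\cdot h+O(\beta),\qquad\log\rho=p\cdot h+O(\beta),\qquad\langle p,h\rangle_w=-|u|_w^2+O(\alpha\varepsilon W).$$

These relations give (ii). Finally,

$$D(w\rho)-D(w)\leqslant\Delta(w\rho,\theta_w)-\Delta(w,\theta_w)=\sum(w-\theta_w)\log\rho+\sum w(\rho-1-\log\rho).$$

By (i), $\sum|w-\theta_w|\leqslant C\alpha W$, so the first sum equals $-|u|_w^2+O(\alpha\beta W)$. Since $|\rho-1|\leqslant|u|+\varepsilon$ pointwise, the second is at most $\frac12|u|_w^2+O(\alpha\beta W)$. This proves (iii). ∎

**LEMMA 8.** *There is $\delta_0>0$ with the following property. Consider a local orbit on $[a,b]$ with defects $\varepsilon$, and put $\eta=\|u_b\|$. If*

$$0<\eta\leqslant\delta_0,\qquad\varepsilon\leqslant\delta_0\eta,\qquad b-a\geqslant1/(\delta_0\eta),$$

*then $\|u_k\|>2\eta$ for some $k$ with $b-1/(\delta_0\eta)\leqslant k<b$.*

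*Proof.* Suppose not. After a shift of the indices, there is a sequence of local orbits on intervals $[-M,0]$ such that

$$\eta=\|u_0\|\to0,\qquad\varepsilon=o(\eta),\qquad\eta M\to\infty,\qquad\|u_k\|\leqslant2\eta.$$

All limits below refer to this sequence. Passing to a subsequence, we may label the points of $K$ so that $w_0(1)\geqslant w_0(2)\geqslant\cdots$. Let $E_R=\{k:-R/\eta\leqslant k<0\}$. We show by induction on $i$ that

$$\sum_{k\in E_R}|u_k(i)|\to0\qquad\text{for every fixed } R>0. \tag{7}$$

Assume (7) for the points of $A=\{1,\dots,i-1\}$, and restrict the orbits to $K\setminus A$. Until (7) is proved, all quantities refer to the restricted orbits, normalized by $W_0=1$. By (4), we have $\alpha_k=O(\eta)$ and $\sum_{E_R}\beta_k\to0$. Lemma 7(ii) gives $W_k\to1$ uniformly on $E_R$. Summing Lemma 7(iii) and using Lemma 7(i), we obtain

$$\sum_{j\leqslant k<0}|u_k|_{w_k}^2\leqslant C|u_j|_{w_j}+o(\eta)\qquad\text{uniformly for } j\in E_R, \tag{8}$$

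where $C$ does not depend on $R$.

With $j$ the first point of $E_R$, (8) bounds the sum over $E_R$ by $C\eta$. Hence some $j\in E_R\setminus E_{R/2}$ satisfies $|u_j|_{w_j}^2\leqslant C\eta^2/R$. Using (8) again with this $j$, we get

$$\sum_{k\in E_{R/2}}|u_k|_{w_k}^2\leqslant C\eta R^{-1/2}+o(\eta).$$

The left side increases with $R$, and $R$ is arbitrary. So the left side is $o(\eta)$ for every fixed $R$.

The point $i$ has the largest weight in $K\setminus A$ at time $0$, and $\rho_k=1+O(\eta)$. Thus $w_k(i)\geqslant c(R)>0$ on $E_R$. It follows that $\sum_{E_R}|u_k(i)|^2=o(\eta)$, and the Cauchy–Schwarz inequality gives (7).

Returning to the full orbits, we have $\sum_{E_1}(\|u_k\|+\varepsilon)\to0$. In particular $\|u_j\|=o(\eta)$ for some $j\in E_1$. Lemma 6 on $[j,0]$ now gives $\|u_0\|=o(\eta)$, a contradiction. ∎

**THEOREM 9.** *There are $\delta>0$ and $C$, depending only on $H$ and $p$, such that every local orbit starting at time $a$, with defects $\varepsilon$ and $\|u_a\|+\varepsilon\leqslant\delta$, satisfies*

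$$\|u_k\|\leqslant C\Big(\varepsilon+\min\Big\{\|u_a\|,\frac1{k-a}\Big\}\Big)\qquad\text{for } k>a.$$

*Proof.* Put $\alpha=\|u_a\|+\varepsilon$. By Lemma 6 and induction, $\|u_k\|\leqslant C_0\alpha$ as long as $(k-a)(C_0+1)\alpha\leqslant\kappa$. This settles the case $\alpha=0$. Otherwise let

$$A=\max\{C_0,\ 1/\delta_0,\ (C_0+1)/(\kappa\delta_0)\},$$

and choose $\delta$ so that $C_0(A+1)\delta\leqslant\min\{\kappa,\delta_0\}$.

Suppose that there is a first time $b$ with $\eta=\|u_b\|>A\alpha$. Then $b-a>1/(\delta_0\eta)$ and $\varepsilon\leqslant\delta_0\eta$. Lemma 6 on $[b-1,b]$ gives $\eta\leqslant\delta_0$. So Lemma 8 produces an earlier time at which $\|u_k\|>2\eta$, which is impossible. Hence $\|u_k\|\leqslant A\alpha\leqslant\delta_0$ throughout.

Now suppose that

$$\eta=\|u_k\|>\max\{\varepsilon/\delta_0,\ 2/(\delta_0(k-a))\}.$$

Repeated use of Lemma 8 gives times $k>k_1>k_2>\cdots$ with $\|u_{k_j}\|>2^j\eta$. The lemma remains applicable at each stage, because the intervals it uses have total length at most $\sum_{j\geqslant0}2^{-j}/(\delta_0\eta)<k-a$. An infinite decreasing sequence in $[a,k]$ is impossible, and the theorem follows. ∎

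*Remark.* The last step is a discrete form of the doubling argument of Poláčik, Quittner, and Souplet [10].

## 4. GLOBAL CONVERGENCE

We prove convergence by induction on $\dim G$. The induction requires a slightly larger class of sequences.

**DEFINITION 10.** A *perturbed Lawson sequence* for $(G,f)$ is an infinite sequence of positive weights $w_k$ and functions $e_k$ such that

$$e_k\perp_{w_k}G,\qquad\operatorname{dist}(e_k,f+G)\to0,\qquad|e_k|\leqslant w_{k+1}/w_k\leqslant|e_k|+o(1).$$

The iteration (1)–(2) gives such a sequence, with $e_k=f-g_k$.

Fix a perturbed Lawson sequence. By Lemma 1,

$$e_k-(f-\Pi_{w_k}f)\to0, \tag{9}$$

so $e_k$ is bounded. For a proper subset $K$ of $I$, put $W_k^K=\sum_{i\notin K}w_k(i)$. Let $\mu_k^K$ and $v_k^K$ be the mean and the variance of $|e_k|$ for the probability weights $w_k/W_k^K$ on $I\setminus K$. Then

$$W_{k+1}^K/W_k^K=\mu_k^K+o(1). \tag{10}$$

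**LEMMA 11.** *Let $K$ be a proper subset of $I$.*

(i) *We have* $v_k^K\leqslant\mu_k^K(\mu_{k+1}^K-\mu_k^K)+C\|e_{k+1}-e_k\|_K+o(1)$.

(ii) *Let $y\in(f+G)|_K$. For all but finitely many $s>0$ there is $\gamma>0$ with the following property. If $k\geqslant1/\gamma$, $\|e_k-y\|_K\leqslant\gamma$, $\|e_{k+1}-y\|_K\leqslant\gamma$, and $\mu_k^K\geqslant s$, then $\mu_{k+1}^K\geqslant s$.*

*Proof.* By (3), $e_{k+1}-e_k=g+z$ with $g\in G[K]$ and $\|z\|\leqslant C\|e_{k+1}-e_k\|_K+o(1)$. Since $e_k\perp_{w_k}g$,

$$\sum_{I\setminus K}w_k|e_k|^2=\sum_{I\setminus K}w_k\,e_k\cdot(e_{k+1}-z)\leqslant\sum_{I\setminus K}w_{k+1}|e_{k+1}|+C\|z\|W_k^K.$$

Dividing by $W_k^K$ and using (10) gives (i).

Suppose that (ii) fails for $s$. Then along a subsequence, $e_k$ and $e_{k+1}$ tend to $y$ on $K$, while $\mu_k^K\geqslant s>\mu_{k+1}^K$. By (i), $\mu_k^K\to s$ and $v_k^K\to0$. We may assume that $e_k\to e\in f+G$, and that the probability weights on $I\setminus K$ tend to $\theta$, with support $J$.

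Then $|e|=s$ on $J$, and $\sum\theta\,e\cdot g=0$ for $g\in G[K]$. For every $e'\in f+G$ with $e'|_K=y$, it follows that $s^2=\sum\theta\,e\cdot e'\leqslant s\|e'\|_J$. Thus $s$ is the minimum of $\|e'\|_J$ over all such $e'$. There are only finitely many sets $J$. ∎

**LEMMA 12.** *If $f\notin G$, then $\mu_k^\emptyset$ converges to a number $\sigma>0$, and $v_k^\emptyset\to0$.*

*Proof.* If the lower and upper limits of $\mu_k^\emptyset$ were different, Lemma 11(ii) would fail for every $s$ between them. So $\mu_k^\emptyset$ has a limit $\sigma$, and $v_k^\emptyset\to0$ by Lemma 11(i).

Let $t_k$ be the largest number such that $f$ agrees with no element of $G$ on the set $\{w_k\geqslant t_k\}$. There is $f_k\in f+G$ vanishing on $\{w_k>t_k\}$, and we take it from a fixed finite list. Put $\bar e_k=f-\Pi_{w_k}f$. The definition of $t_k$ gives $|\bar e_k|_{w_k}^2\geqslant ct_k$. Since $w_k\leqslant t_k$ on the support of $f_k$, (9) yields

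$$\langle e_k,f\rangle_{w_k}=\langle e_k,f_k\rangle_{w_k}=\langle\bar e_k,f_k\rangle_{w_k}+o(t_k)=|\bar e_k|_{w_k}^2+o(t_k).$$

On the other hand,

$$\langle e_k,f\rangle_{w_k}=\langle e_k,f_{k+1}\rangle_{w_k}\leqslant\sum w_{k+1}|f_{k+1}|\leqslant Ct_{k+1}.$$

So $t_{k+1}\geqslant ct_k$ for large $k$. Since $W_k^\emptyset\geqslant t_k$, (10) shows that $\sigma>0$. ∎

Assume that $f\notin G$. Put $\tau_k^K=W_k^K/\min_Kw_k$, with $\tau_k^\emptyset=\tau_k^I=0$. We say that $K$ is *dominant* along a sequence of times $a_\nu\to\infty$ if

$$\tau_{a_\nu}^K\to0\qquad\text{and}\qquad e_{a_\nu}|_K\to y,\quad\text{where } |y|=\sigma \text{ on } K.$$

The empty set is dominant along every sequence.

The errors on a dominant set stay near $y$ as long as its weights stay well above the others. Precisely, let $t_\nu$ be bounded by a sufficiently small constant, and suppose that $\tau_k^K\leqslant t_\nu$ for $a_\nu\leqslant k\leqslant b_\nu\leqslant\infty$. Then

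$$\sup_{a_\nu\leqslant k\leqslant b_\nu}\|e_k-y\|_K\leqslant Ct_\nu+o(1)\qquad\text{as }\nu\to\infty. \tag{11}$$

To see this, take $\tilde e_k$ from Lemma 2. The pairs $(\sigma^{-k}w_k,\ (\tilde e_k-y)/\sigma)$ form a local orbit for $(G|_K,y/\sigma)$ with defects $Ct_\nu+o(1)$, and Theorem 9 applies.

**LEMMA 13.** *If $K\ne I$ is dominant along $(a_\nu)$, then $\limsup_\nu\mu_{a_\nu}^K\leqslant\sigma$.*

*Proof.* We use induction on the size of $K$. The case $K=\emptyset$ is Lemma 12. Suppose that the assertion fails for a nonempty $K$. Along a subsequence, $\mu_{a_\nu}^K\geqslant s>\sigma$, where $s$ is not exceptional in Lemma 11(ii). We shall follow the weights outside $K$ until they nearly catch up with the smallest weights in $K$.

Fix a small $t>0$, and let $[a_\nu,b_\nu]$ be the longest interval starting at $a_\nu$ on which $\tau_k^K\leqslant t$. For large $\nu$, (11) and Lemma 11(ii) give $\mu_k^K\geqslant s$ on this interval. At each step there, the weights in $K$ are multiplied by $\sigma+O(t)+o(1)$. By (10), there are constants $\Lambda>\lambda>1$ such that

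$$\lambda\tau_k^K\leqslant\tau_{k+1}^K\leqslant\Lambda\tau_k^K\qquad\text{for } a_\nu\leqslant k\leqslant b_\nu.$$

Hence $b_\nu$ is finite and $b_\nu-a_\nu\to\infty$. Using (11) again, we obtain, for $0\leqslant j\leqslant b_\nu-a_\nu$,

$$t\Lambda^{-j-1}\leqslant\tau_{b_\nu-j}^K\leqslant t\lambda^{-j},\qquad\|e_{b_\nu-j}-y\|_K\leqslant Ct\lambda^{-j}+o(1). \tag{12}$$

Pass to a subsequence along which each ratio $w_{b_\nu}(i)/\min_Kw_{b_\nu}$, $i\in K$, either stays bounded or tends to infinity. The points of the second kind form a proper subset $A$ of $K$, and $\tau_{b_\nu}^A\to0$.

On $[a_\nu,b_\nu]$, the quantity $\tau_k^A$ changes by a bounded factor per step. So we can choose $j_\nu\to\infty$, with $j_\nu\leqslant b_\nu-a_\nu$, such that $\tau_k^A\to0$ uniformly on $[b_\nu-j_\nu,b_\nu]$. By (12), $A$ is dominant along $(b_\nu-j_\nu)$. By (11) for $A$, we then have $e_k|_A\to y|_A$ uniformly on $[b_\nu-j_\nu,b_\nu]$.

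After a diagonal extraction, the limits $M_j=\lim_\nu\mu_{b_\nu-j}^A$ and $V_j=\lim_\nu v_{b_\nu-j}^A$ exist for all $j\geqslant0$. The numbers $M_j$ are positive, and Lemma 11(i) gives

$$0\leqslant V_j\leqslant M_j(M_{j-1}-M_j)\qquad\text{for } j\geqslant1.$$

Thus $M_j$ is nonincreasing. By (12), $M_j\to\sigma$, and by the induction hypothesis, $M_0\leqslant\sigma$. Therefore $M_1=\sigma$ and $V_1=0$.

However, by (12) and the choice of $A$, the ratio $W_k^K/W_k^A$ at $k=b_\nu-1$ is bounded below. The mean of $|e_k|$ on $I\setminus K$ is at least $s>M_1$. This forces $V_1>0$, a contradiction. ∎

**THEOREM 14.** *For every perturbed Lawson sequence, $e_k$ converges.*

*Proof.* We use induction on $\dim G$, the case $G=\{0\}$ being trivial. It suffices to find one point $i$ at which $e_k(i)$ converges and $G$ does not vanish identically. Indeed, we can then choose $f'\in f+G$ with $f'(i)=\lim e_k(i)$. By (3), the sequence is a perturbed Lawson sequence for $(G[\{i\}],f')$, and this subspace has smaller dimension.

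To find $i$, we may delete the points at which $G$ vanishes identically. If then $f\in G$, (9) gives $e_k\to0$. So assume that $f\notin G$.

By Lemma 12, the support of any limit point of $w_k/W_k^\emptyset$ is dominant along a subsequence. Let $K$ be a largest set that is dominant along some sequence $(a_\nu)$, and let $y$ be the corresponding limit. Then $K\ne\emptyset$. We claim that $e_k|_K\to y$.

If $K=I$, this follows from (11) with $b_\nu=\infty$. Otherwise put $t_\nu=(\tau_{a_\nu}^K)^{1/2}$, and let $[a_\nu,b_\nu]$ be the longest interval starting at $a_\nu$ on which $\tau_k^K\leqslant t_\nu$. By (11), $e_k|_K\to y$ uniformly on these intervals. So the claim holds if $b_\nu=\infty$ for infinitely many $\nu$.

Suppose instead that $b_\nu$ is finite for all large $\nu$. By (10),

$$\tau_{k+1}^K/\tau_k^K=\mu_k^K/\sigma+o(1)\qquad\text{for } a_\nu\leqslant k\leqslant b_\nu.$$

In particular $b_\nu-a_\nu\to\infty$. Since $\tau_{b_\nu+1}^K>\tau_{b_\nu-1}^K$, we have $\mu_{b_\nu-1}^K\,\mu_{b_\nu}^K\geqslant\sigma^2-o(1)$. By Lemma 13, both factors tend to $\sigma$. Lemma 11(i) then gives $v_{b_\nu-1}^K\to0$.

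Let $J$ be the support of a limit point of the probability weights on $I\setminus K$ at the times $b_\nu-1$. Then $K\cup J$ is dominant along a subsequence of these times. This contradicts the choice of $K$ and proves the claim. ∎

## 5. LAWSON'S ALGORITHM VERSUS STRICT BEST APPROXIMATION

**THEOREM 15.** *Let $G$ be any subspace of $C(I,\mathbb R^m)$, let $f\in C(I,\mathbb R^m)$, and let $w_0$ be any positive weights. Then the iterates $g_k$ of (1)–(2) converge to the strict best approximation $g^*$ of $f$ from $G$, and*

$$\|g_k-g^*\|=O(1/k).$$

*Proof.* By Theorem 14, $e_k=f-g_k$ tends to some $e^*\in f+G$. Let $\sigma_1>\dots>\sigma_q\geqslant0$ be the values of $|e^*|$, and put

$$K_j=\{i:|e^*(i)|=\sigma_j\},\qquad U_j=K_1\cup\dots\cup K_j,\qquad H_j=G[U_{j-1}]\,\big|_{K_j}, \tag{13}$$

with $U_0=\emptyset$. Since $w_{k+1}/w_k\to|e^*|$, we have $w_k^{1/k}\to|e^*|$. Hence, with $\sigma_{q+1}=0$,

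$$\tau_{j,k}:=\frac{\sum_{i\notin U_j}w_k(i)}{\min_{K_j}w_k}\quad\text{satisfies}\quad\lim_{k\to\infty}\tau_{j,k}^{1/k}=\frac{\sigma_{j+1}}{\sigma_j}<1\quad\text{if }\sigma_j>0. \tag{14}$$

We first identify the limit by proving that

$$e\in f+G,\quad e=e^*\text{ on }U_{j-1},\quad\|e\|_{K_j}\leqslant\sigma_j\quad\Longrightarrow\quad e=e^*\text{ on }K_j. \tag{15}$$

This is trivial if $\sigma_j=0$. Otherwise put $g=e^*-e\in G[U_{j-1}]$. On $K_j$ we have $e^*\cdot g\geqslant|g|^2/2$. So for large $k$, $e_k\cdot g\geqslant c>0$ at those points of $K_j$ where $g\ne0$. If there were such a point, (14) would give $\langle e_k,g\rangle_{w_k}>0$ for large $k$, which is false. This proves (15).

Now let $e\in f+G$ with $e\ne e^*$, and let $K_j$ be the first level on which they differ. They agree on $U_{j-1}$. By (15), the maximum of $|e|$ outside $U_{j-1}$ exceeds that of $|e^*|$. So the ordered list of $|e^*|$ is lexicographically smaller than that of $|e|$, and $e^*=f-g^*$.

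We turn to the rate. Suppose that $\sigma_j>0$. Apply Lemma 2 on $I\setminus U_{j-1}$, with the subspace $G[U_{j-1}]$ and the set $K_j$, to obtain $\tilde e_k$. On $K_j$ put

$$p=e^*/\sigma_j,\qquad u_k=(\tilde e_k-e^*)/\sigma_j=(e_k-e^*)/\sigma_j+O(\tau_{j,k}). \tag{16}$$

For large $k$, rule (2) is not used on $K_j$. By (3), the pairs $(\sigma_j^{-k}w_k,u_k)$ then form a local orbit for $(H_j,p)$ with defects

$$\varepsilon_k=C\big(\tau_{j,k}+\|e_k-e^*\|_{U_{j-1}}\big). \tag{17}$$

Assume inductively that $\|e_k-e^*\|_{U_{j-1}}=O(1/k)$. Then $\varepsilon_k=O(1/k)$. Since $u_k\to0$, Theorem 9 applies on $[\lfloor k/2\rfloor,k]$ for large $k$ and gives $\|u_k\|=O(1/k)$. Hence $\|e_k-e^*\|_{U_j}=O(1/k)$.

If $\sigma_j=0$, then $j=q$ and $e_k|_{K_q}\perp_{w_k}H_q$. Lemma 1 and (3) give

$$\|e_k-e^*\|_{K_q}\leqslant C\|e_k-e^*\|_{U_{q-1}}, \tag{18}$$

which completes the induction. ∎

Consider a finite connected graph, a nonempty proper subset $Y$ of its vertices, and a map $\phi:Y\to\mathbb R^m$. Sheffield and Smart [13, Theorem 1.2 and Proposition 2.3] showed that $\phi$ has a unique *tight* extension to all vertices. It is the extension that lexicographically minimizes the nonincreasing list of the lengths of the images of the edges. They noted that they knew no counterpart, for $m>1$, of the simple algorithm available for $m=1$.

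**COROLLARY 16.** *Start with any positive conductances on the edges. At step $k$, compute the harmonic extension $\phi_k$ of $\phi$. Then multiply the conductance of each edge $xy$ by $|\phi_k(x)-\phi_k(y)|$, or by $1/(k+1)$ if this number is zero. The maps $\phi_k$ converge to the tight extension with error $O(1/k)$.*

*Proof.* Let $I$ be the set of edges, each with a fixed orientation, and let $\nabla$ be the difference operator along edges. Take $f=\nabla\phi_0$ and $G=\{\nabla\psi:\psi|_Y=0\}$. Then $f-g_k=\nabla\phi_k$. By connectedness, $\nabla$ is injective on the maps vanishing on $Y$. Apply Theorem 15. ∎

## 6. ABADIE'S CONSTRAINT QUALIFICATION VERSUS GEOMETRIC CONVERGENCE

We keep the notation (13). Call the level $K_j$ *regular* if there are numbers $\theta(i)>0$, $i\in K_j$, such that

$$\sum_{i\in K_j}\theta(i)\,(f(i)-g^*(i))\cdot g(i)=0\qquad\text{for } g\in G[U_{j-1}]. \tag{19}$$

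This condition depends only on $f$ and $G$. It holds trivially if $\sigma_j=0$.

**LEMMA 17.** *Suppose that an infinite local orbit has $\alpha_k\to0$, and that its weights stay between two positive constants. Then there is $\lambda<1$ such that*

$$|u_{k+1}|_{w_{k+1}}\leqslant\lambda|u_k|_{w_k}+C(\varepsilon_k+\varepsilon_{k+1})\qquad\text{for large } k.$$

*Proof.* Let $H'=\{h\in H:Nh=0\}$. Both $p$ and $p+u_k$ are $w_k$-orthogonal to $H'$, and hence so is $u_k$. Therefore

$$\|u_k\|\leqslant C\operatorname{dist}(u_k,H')\leqslant C(\|Nu_k\|+\varepsilon_k).$$

Thus either $\|u_k\|\leqslant C\varepsilon_k$ or $|Nu_k|_{w_k}\geqslant c|u_k|_{w_k}$. In both cases $|Tu_k|_{w_k}\leqslant\lambda_0|u_k|_{w_k}+C\varepsilon_k$, with a fixed $\lambda_0<1$. By (5),

$$|u_{k+1}|_{w_{k+1}}\leqslant|Tu_k|_{w_{k+1}}+C(\varepsilon_k+\varepsilon_{k+1}+\alpha_k^2).$$

Since $w_{k+1}/w_k\to1$ and $\alpha_k\to0$, any $\lambda\in(\lambda_0,1)$ will do. ∎

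**THEOREM 18.** *In the setting of Theorem 15, let $1\leqslant l\leqslant q$. The following statements are equivalent.*

(i) *The levels $K_1,\dots,K_l$ are regular.*

(ii) $\|g_k-g^*\|_{U_l}=O(\lambda^k)$ *for some* $\lambda\in(0,1)$.

(iii) $\liminf_{k\to\infty}k\,\|g_k-g^*\|_{U_l}=0$.

*In particular, $g_k\to g^*$ geometrically if every level is regular. Otherwise $c/k\leqslant\|g_k-g^*\|\leqslant C/k$ for all large $k$.*

*Proof.* Suppose that $\|e_k-e^*\|_{U_{j-1}}$ decays geometrically. We show that $\|e_k-e^*\|_{K_j}$ decays geometrically if $K_j$ is regular, and is eventually at least $c/k$ if it is not. The theorem then follows by induction on $j$. By (18), we may assume that $\sigma_j>0$.

Consider the local orbit (16), and write $w_k$ for its rescaled weights. By (14) and (17), its defects decay geometrically. By Theorem 15, $u_k=O(1/k)$. So the numbers $\beta_k$ of Lemma 7 are summable.

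Choose $\theta\in\Theta$ with the largest possible support $J$. By Lemma 7(ii), $W_k$ has a finite positive limit and $\sum\theta\log w_k$ converges. Hence the weights on $J$ stay between two positive constants. If $K_j$ is regular, then $J=K_j$, and Lemma 17 gives geometric decay.

Suppose that $K_j$ is not regular, and put

$$Z_k=\sum_{i\in K_j\setminus J}w_k(i)>0.$$

By Lemma 7(i),

$$Z_k\leqslant C\|u_k\|. \tag{20}$$

Thus $Z_k\to0$, and in particular $J\ne\emptyset$. Since $\rho_k\to1$, we have $Z_{k+1}/Z_k\to1$, and so $\varepsilon_k=O(Z_k)$.

By Lemma 2, a change of size $O(Z_k)$ turns $u_k|_J$ into a local orbit for $(H_j|_J,p|_J)$ with defects $O(Z_k)$. Lemma 17 applies to this orbit. Dividing its conclusion by $Z_{k+1}$ and iterating, we obtain $\|u_k\|_J=O(Z_k)$.

By (4), the restriction of the orbit to $K_j\setminus J$ therefore has defects $O(Z_k)$. Its total weight is $Z_k$, so Lemma 7(ii) gives

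$$Z_{k+1}\geqslant Z_k\big(1-C(Z_k+k^{-2})\big).$$

For large $k$ this implies $Z_{k+1}^{-1}\leqslant(1+Ck^{-2})Z_k^{-1}+C$, whence $Z_k^{-1}=O(k)$. By (20) and (16), $\|e_k-e^*\|_{K_j}\geqslant c/k$ for large $k$. ∎

As in [1], let $J(f)$ be the set of points at which the error of every best approximation attains its norm. For $f\notin G$, it is proved in [1, Theorem 14] that three conditions are equivalent: Hausdorff strong unicity of order $1$; Abadie's constraint qualification for the inequalities $|f(i)-g(i)|^2\leqslant\operatorname{dist}(f,G)^2$, $i\in I$; and the strong Kolmogorov criterion

$$\max_{i\in J(f)}\,(f(i)-g^*(i))\cdot g(i)>0\qquad\text{for } g\in G\setminus G[J(f)]. \tag{21}$$

**COROLLARY 19.** *In the setting of Theorem 15, let $f\notin G$. Then $J(f)=K_1$. The distance $\operatorname{dist}(g_k,P_G(f))$ decays geometrically if $K_1$ is regular, and has exact order $1/k$ otherwise. Abadie's constraint qualification implies the first alternative.*

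*Proof.* By (15), every best approximation agrees with $g^*$ on $K_1$, so $J(f)=K_1$. Conversely, every $g\in G$ that is close to $g^*$ and agrees with it on $K_1$ is a best approximation. Together with (3), this gives

$$\|g_k-g^*\|_{K_1}\leqslant\operatorname{dist}(g_k,P_G(f))\leqslant C\|g_k-g^*\|_{K_1}\qquad\text{for large } k.$$

Now apply Theorems 15 and 18 with $l=1$.

If (21) holds, the subspace $\{(e^*\cdot g)|_{K_1}:g\in G\}$ of $\mathbb R^{K_1}$ contains no nonzero nonpositive vector. By Stiemke's theorem of the alternative, it is orthogonal to a strictly positive vector. This is (19) for $j=1$. ∎

**COROLLARY 20.** *In the setting of Theorem 15, let $m=1$. Then*

$$\limsup_{k\to\infty}\|g_k-g^*\|^{1/k}\leqslant\max_{1\leqslant j<q}\frac{\sigma_{j+1}}{\sigma_j}<1,$$

*where the maximum is read as $0$ if $q=1$.*

*Proof.* In the orbit (16), $p+u_k$ has the same sign as $p$ for large $k$, so $(p+u_k)/\rho_k=p+O(\varepsilon_k)$. This function and $p+u_{k+1}$ are both $w_{k+1}$-orthogonal to $H_j$. Lemma 1 gives $\|u_{k+1}\|\leqslant C(\varepsilon_k+\varepsilon_{k+1})$. The assertion follows from (14), (17), and (18) by induction on $j$. ∎

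**EXAMPLE 21.** We adapt the familiar chain of convex quadratic inequalities. Let $I=\{1,\dots,n\}$ with $n\geqslant2$, let $m=2$, and let $f(i)=(1,0)$ for all $i$. Let $G$ consist of the functions

$$g_x(i)=(x_{i-1},x_i),\qquad x\in\mathbb R^n,\quad x_0=0.$$

The inequality $\|f-g_x\|\leqslant1$ forces $x_1=0$, then $x_2=0$, and so on. Hence $P_G(f)=\{0\}$. For $x_i=t^{2^{n-i}}$ with $0<t<1$, we have

$$\|f-g_x\|^2=1+t^{2^n},\qquad\|g_x\|\geqslant t.$$

So Hausdorff strong unicity fails for every order below $2^n$. There is a single level, and it is not regular, because (19) forces $\theta(i)=0$ for $i\geqslant2$. By Theorem 18, $\|g_k-g^*\|$ has exact order $1/k$ for every $n\geqslant2$ and all positive initial weights.

*Remark.* The example shows that the order $2^{m+1}$ stated in [1, Theorem 10] cannot hold with $m$ the dimension of the range. The exponent in the underlying bound of [17] depends on the number of inequalities. That theorem is not used in our proofs.

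The rate $1/k$ also occurs under the Haar condition. If the three complex values $1$, $-1$, $\sqrt{-1}$ are approximated by a constant, then $g^*=0$ and all three points are extreme, but (19) forces the third multiplier to vanish. Thus the rate in Theorem 15 cannot be improved even for complex polynomials.
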